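# The Fair Value of Data When the Platform Chooses the Private Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that buys data from privacy-conscious users can be required to pay them in proportion to their Shapley values. These values depend on what the platform's algorithm would have done had some users withheld their data, and the platform writes that algorithm. We ask how much of the fairness requirement survives this choice. Under strong differential privacy, very little does. For every learning task, any division of the utility that gives each user an explicit fraction $b(\epsilon_i)=O(\epsilon_i)$ of the largest share is exactly fair for some private algorithm that is optimal on the data actually supplied. The function $b$ cannot be lowered at any point. As a result, when privacy is strong and privacy costs are comparable, a fair platform can keep the entire surplus. Under any notion of privacy with diminishing returns it can keep two thirds, and this constant is tight. We also study audits of the algorithm. With $n$ strongly private participants, wasting the data of $O(\sqrt{n\log n})$ of them suffices to produce any division of bounded ratio. For exchangeable users we find the exact trade-off between waste and payments.

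## 1 Introduction

Hospitals, drivers and phone owners supply the data on which learning platforms are built, and there is growing pressure to pay them for it. Kang, Pedarsani and Ramchandran (2024) propose a standard for such payments. Users choose privacy levels, the platform runs an algorithm that respects those levels, and a fraction $\alpha$ of the resulting utility is divided according to the Shapley value. They note that the values depend on the algorithm, which they then hold fixed. This paper treats the algorithm as the platform's decision.

Take their two-user estimation example, in which either user alone yields utility $2/3$ and both together yield $1$. Suppose that sharing costs the users $0.25$ and $0.05$. A platform that wants both has at least two options:

i) It uses the best estimator in all circumstances. The fair values are $(1/2,1/2)$, so attracting the first user means paying $0.25$ to each.

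ii) It does the same, except that it would ignore the second user if she were the only one to share. The fair values are $(5/6,1/6)$, and $\alpha=0.3$ pays each user exactly her cost.

The two options release the same estimate, give the same privacy and satisfy the same axioms. The second leaves the users with no surplus. How far can this be pushed? Does it stop working if the algorithm must be nearly optimal in every circumstance? We answer both questions, and find that privacy itself gives the platform its freedom. A private algorithm cannot depend much on any one user, so there is room to decide who will appear to matter.

### 1.1 Related Work

**Economics.** Stole and Zwiebel (1996) show that a firm bargaining with its workers distorts its technology to change their Shapley wages. Segal (2003) studies how exclusive contracts shift random-order values. Our platform has a similar motive, but it also sets the total payment.

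**Privacy.** We use the group privacy property of differential privacy (DP) (Dwork and Roth, 2014). Chaudhuri and Courtade (2023) show that accurate estimators may give some users more privacy than they request. Here the platform grants extra privacy for strategic reasons.

**Optimal Data Acquisition.** Fallah et al. (2022) design estimators and payments together, without a fairness constraint. Bassily et al. (2026) study users who pick their own DP levels. Fan et al. (2025) and Anagnostides et al. (2026) examine the incentives that Shapley payments create for contributors when the value function is given.

**Fairness.** Shapley data valuation is due to Ghorbani and Zou (2019) and Jia et al. (2019). Its sensitivity to the utility function is studied by Wang and Jia (2023) and Tamine et al. (2025). Slack et al. (2020) mislead feature attributions by changing a model on inputs that do not occur. The closest work is Diehl and Wilson (2025). They observe that a task prescribes an algorithm's behavior only on the full dataset, and they show how to search certain families of utilities for one that favors a chosen group. We build on that observation by proving which payments can be reached exactly, how much accuracy this costs, and how much profit it brings in equilibrium.

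### 1.2 Main Contributions

- Theorems 2 and 3 give an explicit design that makes any division above a floor exactly fair. Under DP, the floor is the best possible over all tasks.
- Theorem 4 gives conditions under which fairness costs the platform nothing. Under diminishing returns, it costs at most one third of the surplus, which is tight.
- Theorem 5 determines exactly how little a group of exchangeable users can receive from an algorithm that wastes at most $m$ users.
- Theorem 6 and Corollary 7 treat general tasks. The platform can keep the whole surplus while staying within a factor $1+O(\sqrt{\epsilon\ln(1/\epsilon)})$ of the optimal risk everywhere. This is optimal up to the logarithm.

**Notation.** Boldface symbols are vectors. We write $w(S)=\sum_{i\in S}w_i$ and $[y]_+=\max(y,0)$. The vector $\boldsymbol\rho_S$ agrees with $\boldsymbol\rho$ on $S$ and is zero elsewhere. Appendix A lists the main symbols.

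## 2 Problem Setting

### 2.1 Privacy Levels and Designs

Each of $N$ users chooses a level $\rho_i\in\mathcal E\subseteq[0,\infty]$. Larger levels are less private, and $0\in\mathcal E$ means sharing nothing. The set $\mathcal A(\boldsymbol\rho)$ of permitted algorithms grows with $\boldsymbol\rho$ and is closed under data-independent mixing. Let $U(\boldsymbol\rho)$ be the largest expected utility of an algorithm in $\mathcal A(\boldsymbol\rho)$. We assume that it is finite and attained, and that $U(\mathbf 0)=0$.

**Definition 1.** A *design* selects an algorithm from each $\mathcal A(\boldsymbol\rho)$ so that the resulting utility $V(\boldsymbol\rho)$ is non-decreasing and $V(\mathbf 0)=0$.

Every non-decreasing $V$ with $0\le V\le U$ comes from a design: run the best algorithm with probability $V/U$, and otherwise run the best one that uses no data. We therefore identify a design with $V$.

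Fix a profile $\boldsymbol\rho$ and label its *participants*, those with $\rho_i>0$, by $[n]$. Put $u(S)=U(\boldsymbol\rho_S)$ and $v(S)=V(\boldsymbol\rho_S)$. The fair value of participant $i$ is

$$\phi_i(v)=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big),\tag{1}$$

and all other users have value zero.

**Definition 2.** Let $U(\boldsymbol\rho)>0$. A *split* is a vector $\mathbf s\in\mathbb R^n_{\ge0}$ with sum $U(\boldsymbol\rho)$. Its *ratio* is $s_{\max}/s_{\min}$. It is *attainable* if $\mathbf s=\phi(v)$ for some design.

Fair values sum to $V(\boldsymbol\rho)$, so a design that attains a split runs an optimal algorithm at $\boldsymbol\rho$.

### 2.2 The Data Acquisition Problem

User $i$ has a non-decreasing sensitivity function $c_i$ with $c_i(0)=0$, and her payoff is $\alpha\phi_i-c_i(\rho_i)$. This is the rule in Theorem 2 of Kang et al. (2024), with constant $\alpha$. The platform's best profit is

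$$\Pi=\sup\big\{(1-\alpha)V(\boldsymbol\rho):\ V\text{ a design},\ \alpha\in[0,1],\ \boldsymbol\rho\in\mathrm{NE}(V,\alpha)\big\},$$

where NE denotes the pure Nash equilibria. Their acquisition problem is the one in which $V$ is fixed. Our benchmark is the surplus

$$W=\max_{\boldsymbol\rho}\Big(U(\boldsymbol\rho)-\sum_i c_i(\rho_i)\Big),$$

which we assume is positive and attained at $\boldsymbol\rho^*$. Users can opt out, so no scheme with non-negative payments earns more than $W$, whether or not it is fair.

The following lemma lets us work with set functions.

**Lemma 1.** *Let $v$ be a monotone set function on the participants of $\boldsymbol\rho$, with $0\le v\le u$. Then $V(\boldsymbol\rho')=v(\{i\in[n]:\rho_i'\ge\rho_i\})$ is a design with fair values $\phi(v)$ at $\boldsymbol\rho$. If $\alpha\phi_i(v)\ge c_i(\rho_i)$ for all $i\in[n]$, then $\boldsymbol\rho\in\mathrm{NE}(V,\alpha)$.*

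### 2.3 Model Limitations

**Known sensitivities and utilities.** As in Kang et al. (2024), the platform knows $U$ and the $c_i$, and selects the equilibrium. Our designs may have other equilibria, including one in which nobody participates.

**Designs can use identities.** A design may treat statistically identical users differently. The symmetry axiom allows this, because it refers to contributions under the algorithm in use. If users are verifiably exchangeable, a regulator can restore equal pay at equal levels by also requiring an anonymous algorithm.

## 3 Attainable Fair Values with Privacy

What limits the platform? If every participant is indispensable, only the equal split is attainable. The platform gains freedom when utility decays gradually as users leave.

Call $h:[0,\infty]\to[0,1]$ an *envelope* if it is continuous and non-increasing, has $h(0)=1$, vanishes at some finite point, and satisfies $h(y+z)\le h(y)h(z)$. Its *floor* is

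$$b(z)=\frac1\Lambda\int_0^z h(y)\,dy,\qquad \Lambda=\int_0^\infty h(y)\,dy.$$

In particular, $b(z)\le\min(1,z/\Lambda)$.

**Theorem 2.** *Suppose that, for an envelope $h$ and weights $w_i\in[0,\infty]$,*

$$u([n]\setminus T)\ge U(\boldsymbol\rho)\,h(w(T))\qquad\text{for all }T\subseteq[n].\tag{2}$$

*Then every split with $s_i\ge b(w_i)s_{\max}$ for all $i$ is attainable. It suffices to choose $p_i\ge w_i$ with $b(p_i)=s_i/s_{\max}$ and to take*

$$v(S)=\frac{s_{\max}}\Lambda\sum_{i\in S}\int_0^{p_i}h\big(p([n]\setminus S)+z\big)\,dz.\tag{3}$$

The proof, in Appendix B.2, prescribes the potential of Hart and Mas-Colell (1989) and recovers the game from it.

DP supplies an envelope with no assumption on the data. A *DP task* consists of a joint law for the data $\mathbf X\in\mathcal X^N$ and a state, together with a non-negative loss depending on the output and the state. An algorithm is $\boldsymbol\epsilon$-DP if changing $x_i$ multiplies the probability of any event by at most $e^{\epsilon_i}$. Let $r(\boldsymbol\epsilon)$ be the least expected loss of such an algorithm, and put $U(\boldsymbol\epsilon)=r(\mathbf 0)-r(\boldsymbol\epsilon)$.

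**Theorem 3.** *For $1<R<\infty$, define*

$$b_R(z)=\frac{Rz-e^z+1}{R\ln R-R+1}\quad(z\le\ln R),\qquad b_R(z)=1\quad(z>\ln R).$$

1. *For every DP task and profile with $r(\mathbf 0)/r(\boldsymbol\epsilon)=R$, every split with $s_i\ge b_R(\epsilon_i)s_{\max}$ for all $i$ is attainable.*
2. *For every $R$, every $0<z<\infty$ and every $0\le\beta<b_R(z)$, there is such a task and profile with $\epsilon_1=z$ and an unattainable split satisfying $s_1=\beta s_{\max}$ and $s_i\ge b_R(\epsilon_i)s_{\max}$ for all $i\ne1$.*

Here $\Lambda=\Lambda_R=\frac{R\ln R}{R-1}-1$. For instance, suppose that the data reduce the risk tenfold and every $\epsilon_i\le0.1$. Then every split of ratio at most $15$ is exactly fair for some design, regardless of whose data are useful.

**Example: Differentially Private Estimation.** In the example of Kang et al. (2024), $\mu$ is uniform on $[-\frac12,\frac12]$ and, given $\mu$, the $X_i\in\{\pm\frac12\}$ are independent with mean $\mu$. For finite levels, consider the estimators $\lambda(\sum_ie_iX_i+Z)$, where $0\le e_i\le\epsilon_i$ and $Z$ is standard Laplace. The sum in parentheses has covariance $e([n])/12$ with $\mu$ and variance $(e([n])^2+2\sum_ie_i^2+24)/12$. Optimizing $\lambda$ gives, up to scale,

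$$u(S)=\max_{\mathbf e}\frac{e(S)^2}{e(S)^2+2\sum_{i\in S}e_i^2+24}.$$

Let $\mathbf e$ be optimal for $[n]$ and put $w_i=e_i/e([n])$. Then $u(S)\ge u([n])\,w(S)^2$, so (2) holds with $h(y)=[1-y]_+^2$ and $b(w_i)\le3w_i$. At a common privacy level, $w_i=1/n$. Every split of ratio at most $n/3$ is then attainable, whatever that level is.

## 4 Fairness Constraints: Data Acquisition

The platform would like fair values to be proportional to costs, because one choice of $\alpha$ then pays every user her cost. Write $c_i^*=c_i(\rho_i^*)$ and $\bar c=\max_ic_i^*$, and let $u$ be the set function at $\boldsymbol\rho^*$.

**Theorem 4.**

1. *If (2) holds at $\boldsymbol\rho^*$, then $\Pi\ge W-\sum_{i\in[n]}[b(w_i)\bar c-c_i^*]_+$. In particular, for a DP task with $R=r(\mathbf 0)/r(\boldsymbol\epsilon^*)<\infty$, we have $\Pi=W$ whenever $c_i^*\ge b_R(\epsilon_i^*)\bar c$ for all $i$.*
2. *Under any notion of privacy, if $u$ is submodular, then $\Pi\ge\max\{\frac23W,\ W-2\bar c\}$.*
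3. *The constant $\frac23$ cannot be increased, even for two users with additive utility.*

To interpret the first part, take linear sensitivities whose slopes are within a factor $\kappa$ of each other. The condition holds as soon as every $\epsilon_i^*\le\Lambda_R/\kappa$. Fairness then costs the platform nothing, and every user's payoff is zero.

The choice of algorithm is essential in the second part. Suppose that $\mathcal E=\{0,1\}$ and that user $i$ adds $2^i$ to the utility at cost $2^i-1$, so that $W=N$. With $V=U$, attracting user $i$ requires $1-\alpha\le2^{-i}$, and the profit is below $2$.

**Comparison to the other notion of fairness.** Theorem 1 of Kang et al. (2024) makes the platform a member of the coalition and awards it $\frac1{N+1}\sum_{S\subseteq[N]}\binom N{|S|}^{-1}V(\boldsymbol\rho_S)$. This increases with every value of $V$. At a given profile, that rule gives the platform no reason to degrade its algorithm. Their two notions thus behave very differently once the algorithm is a choice.

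## 5 Auditing the Algorithm

The design (3) can be far from optimal when many users are absent. A regulator might respond by comparing the design with the best algorithm at every profile.

**Definition 3.** Put $U^{-m}(\boldsymbol\rho')=\min_{|T|\le m}U(\boldsymbol\rho'_{[N]\setminus T})$ and $u^{-m}(S)=U^{-m}(\boldsymbol\rho_S)$. A split is *$m$-attainable* if it equals $\phi(v)$ for a monotone $v$ with $u^{-m}\le v\le u$.

Such a design loses no more than could be lost by discarding $m$ users. Appendix B.1 shows that the design in Lemma 1 can then be modified to satisfy $V\ge U^{-(m+1)}$ on all of $\mathcal E^N$, without affecting the conclusions of that lemma.

For $0<\delta\le1$, call $u$ *$\delta$-stable* if $u([n]\setminus T)\ge(1-\delta|T|)U(\boldsymbol\rho)$ for all $T$. A DP task is $\delta$-stable whenever $\delta\ge\max_i\epsilon_i/\ln R$ (Appendix B.3).

### 5.1 Exchangeable Users

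Let $u(S)=f(|S|)$, with $n\ge2$ and $f(n)=1$. For $1\le\ell<n$, define the hypergeometric laws

$$P_j(a)=\binom ja\binom{n-1-j}{\ell-a}\Big/\binom{n-1}\ell,\qquad 0\le j\le n-1.$$

Writing $k'=\min(k+m,n)$, put

$$\omega_\ell=\sum_{k=1}^n\big(f(k)-f(k-1)\big)\sum_a\min\{P_{k-1}(a),P_{k'-1}(a)\}.$$

**Theorem 5.**

1. *Over all $m$-attainable splits, the least average share of a given group of $n-\ell$ users is exactly $\omega_\ell/n$.*
2. *Every split of ratio at most $\kappa$ is $m$-attainable if and only if*
$$\kappa\le\kappa^*:=\min_{1\le\ell<n}\Big(1+\frac n\ell\Big(\frac1{\omega_\ell}-1\Big)\Big),\qquad\text{where }1/0=\infty.$$
3. *If $u$ is $\delta$-stable, then $\dfrac1{\kappa^*}\le\dfrac n{n+m^2}+\delta\ln\dfrac e\delta$.*

Under strong privacy, wasting about $\sqrt{\kappa n}$ users therefore lets the platform pay identical users any amounts within a factor $\kappa$ of each other.

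### 5.2 Considering General Tasks

The Shapley value depends mainly on typical coalitions of each size, an idea familiar from the diagonal property of Aumann and Shapley (1974). We show that a little waste makes any utility look exchangeable on those coalitions. Convexity then turns an approximate split into an exact one.

**Theorem 6.** *Let $\kappa\ge1$, and let $u$ be $\delta$-stable with $\delta\ln(e/\delta)\le1/(4\kappa)$. Then every split of ratio at most $\kappa$ is $m$-attainable for*

$$m=\big\lceil2\sqrt{\kappa n}\big\rceil+\Big\lceil\sqrt{2n\ln(12\kappa n^2)}\Big\rceil.$$

**Corollary 7.** *Fix $\gamma,W_0>0$ and $\kappa\ge1$. Consider any DP task with $r(\mathbf 0)\le1$, $\mathcal E\subseteq[0,\epsilon]$ and $W\ge W_0$, in which every cost of a positive level lies in $[\gamma\epsilon,\kappa\gamma\epsilon]$. For sufficiently small $\epsilon$, some design earns exactly $W$ with fair payments, and its risk at every profile is at most*

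$$1+O\big(\sqrt{\epsilon\ln(1/\epsilon)}\big)$$

*times the optimal risk at that profile. All constants depend only on $\gamma$, $\kappa$ and $W_0$.*

A sufficiently precise audit does constrain the platform, by a short consequence of the formula of Owen (1972).

**Proposition 8.** *If $0\le u-v\le\eta$, then $\|\phi(u)-\phi(v)\|_2\le\pi\eta/2$.*

Suppose that the participants in Corollary 7 are exchangeable and that half of them have twice the cost of the others. The split proportional to costs is at distance $U(\boldsymbol\epsilon^*)/(3\sqrt n)$ from the equal split. Since $n\le1/(\gamma\epsilon)$, reaching it requires a loss of $\Omega(\sqrt\epsilon)$ at some profile. For exchangeable users, Theorem 5 matches this order. For general tasks, a factor $\sqrt{\ln(1/\epsilon)}$ separates our bounds.

**Broader Impact Statement.** These constructions could be used to present cost-based payments as contribution-based ones. They also tell regulators what to check. Verifying the privacy guarantee, the released model and the Shapley computation is not enough. The behavior of the algorithm on absent users must be regulated too.

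## 6 Conclusion

The fairness axioms determine relative payments once an algorithm is fixed. When the platform chooses a strongly private algorithm, they permit a very wide range of payments, often including those that leave users no surplus. We found the sharp floor above which all payments are possible, the sharp profit guarantee under diminishing returns, and the square-root scale at which audits begin to matter.

Theorem 6 is an existence result, and we do not know whether its logarithm is needed or its design can be found efficiently. It would also be useful to learn how much of the platform's advantage remains when the desired equilibrium must be unique.

## A Notation Table

| Symbol | Definition |
|---|---|
| $N$, $n$ | numbers of users and of participants |
| $U$, $u$ | best utility, on profiles and on sets of participants |
| $V$, $v$ | utility of the design |
| $\mathbf s$ | split |
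| $h$, $b$, $\Lambda$ | envelope, its floor and its integral |
| $r$, $R$ | optimal risk, and the factor by which the data reduce it |
| $W$, $\Pi$ | surplus and best fair profit |
| $m$, $\kappa$, $\delta$ | waste, ratio and stability parameters |

## B Missing Proofs

### B.1 Proof of Lemma 1

The function $V$ is non-decreasing, and $V(\boldsymbol\rho_S)=v(S)$. If $S=\{i\in[n]:\rho'_i\ge\rho_i\}$, then $V(\boldsymbol\rho')\le U(\boldsymbol\rho_S)\le U(\boldsymbol\rho')$. Hence $V$ is a design with the stated values. A participant who raises her level receives the same payment at no smaller cost. One who lowers it receives nothing. A non-participant receives nothing at any level. So no deviation is profitable. ∎

Now suppose that $v\ge u^{-m}$, and consider the design $\max\{V,U^{-(m+1)}\}$. Payments at $\boldsymbol\rho$, and after a deviation by $i$, involve only profiles $\boldsymbol\rho'$ that agree outside coordinate $i$ with some $\boldsymbol\rho_S$, where $S\subseteq[n]\setminus\{i\}$. At these profiles,

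$$U^{-(m+1)}(\boldsymbol\rho')\le u^{-m}(S)\le v(S)\le V(\boldsymbol\rho').$$

All of these payments are therefore unchanged.

### B.2 Proof of Theorem 2

We use Theorem A of Hart and Mas-Colell (1989): if a set function $Q$ satisfies $v(S)=\sum_{i\in S}(Q(S)-Q(S\setminus\{i\}))$ for every $S$, then $\phi_i(v)=Q([n])-Q([n]\setminus\{i\})$.

The numbers $p_i$ exist because $b$ is continuous and reaches $1$. Put $Q(S)=-s_{\max}\,b(p([n]\setminus S))$. The $i$th term of (3) equals $Q(S)-Q(S\setminus\{i\})$, so $\phi_i(v)=s_{\max}b(p_i)=s_i$.

Each term of (3) is non-negative and non-decreasing in $S$, so $v$ is non-negative and monotone. Finally, let $T=[n]\setminus S$. The inequality $h(y+z)\le h(y)h(z)$ gives

$$v(S)\le h(p(T))\sum_{i\in S}s_{\max}b(p_i)\le h(w(T))\,U(\boldsymbol\rho)\le u(S).$$

Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 3

**Part 1.** Replace the data of the users in $T$ by a fixed value and run the optimal $\boldsymbol\epsilon$-DP algorithm. The result is $\boldsymbol\epsilon_{[N]\setminus T}$-DP. On each dataset, the probability of every event has grown by a factor of at most $e^{\epsilon(T)}$. Since the loss is non-negative,

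$$r(\boldsymbol\epsilon_{[N]\setminus T})\le e^{\epsilon(T)}r(\boldsymbol\epsilon).\tag{4}$$

Together with $u\ge0$, this gives (2) with $w_i=\epsilon_i$ and $h(y)=[R-e^y]_+/(R-1)$. This function is an envelope, because

$$(R-e^y)(R-e^z)-(R-1)(R-e^{y+z})=R(e^y-1)(e^z-1)\ge0.$$

Its floor is $b_R$, so Theorem 2 applies. Concavity on $[0,\ln R]$ also gives $h(y)\ge1-y/\ln R$, which proves the stability claim in Section 5.

**Part 2.** We first build a task for which (4) is nearly tight. Fix finite levels with $\epsilon([n])>\ln R$, and put

$$Z(\boldsymbol\epsilon')=\prod_i\big(1+(K-1)e^{\epsilon_i'}\big).$$

Let $\mathbf X$ be uniform on $\mathbb Z_K^n$ and serve as the state. An output $\mathbf y\in\mathbb Z_K^n$ has loss $Z(\boldsymbol\epsilon)\mathbf 1\{\mathbf y=\mathbf X\}$. One further output, $\bot$, has loss $R$.

Take an $\boldsymbol\epsilon'$-DP algorithm. Adding a uniform shift to its input and subtracting that shift from its output, with $\bot$ left fixed, preserves privacy and risk. We may thus assume that on every input $\mathbf x$ it outputs $\mathbf x+\mathbf d$ with probability $q(\mathbf d)$ and $\bot$ with probability $q_\bot$. Comparing the probabilities of output $\mathbf 0$ on inputs $-\mathbf d$ and $\mathbf 0$ gives $q(\mathbf d)\le e^{\epsilon'(\operatorname{supp}\mathbf d)}q(\mathbf 0)$. Summing gives $1-q_\bot\le Z(\boldsymbol\epsilon')q(\mathbf 0)$. Therefore

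$$r(\boldsymbol\epsilon')=\min\{R,\ Z(\boldsymbol\epsilon)/Z(\boldsymbol\epsilon')\},$$

where the two values are achieved by always outputting $\bot$ and by taking $q(\mathbf d)\propto e^{\epsilon'(\operatorname{supp}\mathbf d)}$ with $q_\bot=0$. So $r(\boldsymbol\epsilon)=1$, and $r(\mathbf 0)=R$ for large $K$. As $K\to\infty$, we have $u([n]\setminus T)/U(\boldsymbol\epsilon)\to h(\epsilon(T))$ for every $T$.

Now fix $0<\tau<\Lambda_R(b_R(z)-\beta)$. Take $n=M+2$, with $\epsilon_1=z$ and all other levels equal to $\tau$. Let $\mathbf s$ be proportional to $(\beta,1,b_R(\tau),\dots,b_R(\tau))$. Formula (1) gives

$$\phi_2(v)-\phi_1(v)=\frac1{M+1}\sum_{S\subseteq[n]\setminus\{1,2\}}\binom M{|S|}^{-1}\big(v(S\cup\{2\})-v(S\cup\{1\})\big).$$

Each difference is at most $u(S\cup\{2\})$. If $\mathbf s$ were attainable for arbitrarily large $K$, we would have

$$\frac{(M+1)(1-\beta)}{1+\beta+Mb_R(\tau)}\le\sum_{k\ge0}h(z+k\tau)\le1+\frac{\Lambda_R(1-b_R(z))}\tau.$$

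As $M\to\infty$, the left side tends to $(1-\beta)/b_R(\tau)\ge\Lambda_R(1-\beta)/\tau$. This exceeds the right side by the choice of $\tau$. Taking $M$ large and then $K$ large gives the required task. ∎

### B.4 Proof of Theorem 4

Write $U^*=U(\boldsymbol\rho^*)$.

**Part 1.** If $\bar c=0$, take $v=u$ and $\alpha=0$. Otherwise put $t_i=\max\{c_i^*,b(w_i)\bar c\}$. The claimed bound is $U^*-t([n])$, which we may assume is positive. Let $\alpha=t([n])/U^*$. Since $\max_it_i=\bar c$, Theorem 2 attains the split $\mathbf t/\alpha$. By Lemma 1, $\boldsymbol\rho^*$ is an equilibrium, and the profit is $U^*-t([n])$.

**Part 2.** Put $a_i=u([i])-u([i-1])$, so that $a([n])=U^*$. Submodularity gives $a(T)\le u(T)$ for all $T$. It also gives $a_i\ge u([n])-u([n]\setminus\{i\})$, which is at least $c_i^*$ by optimality of $\boldsymbol\rho^*$.

Condition (2) holds with $h(y)=[1-y]_+$ and $w_i=a_i/U^*$. Here $\sum_ib(w_i)\le2$, so Part 1 gives $\Pi\ge W-2\bar c$.

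For the other bound, let $\mathbf q$ be a probability vector on a set $S\subseteq[n]$. The game $v(T)=a(T)q(T)$ on $S$ is monotone and at most $u$. Expanding it as $\sum_{j,k}a_jq_k\mathbf 1\{j,k\in T\}$ shows that

$$\phi_i(v)=\tfrac12\big(a_i+q_i\,a(S)\big).\tag{5}$$

Put $D=\sum_i[a_i/2-c_i^*]_+$. We apply Lemma 1 at $\boldsymbol\rho^*_S$ in two ways.

*Using all participants.* Let $t_i=\max\{c_i^*,a_i/2\}\le a_i$ and $\alpha=t([n])/U^*\le1$. The numbers $q_i=(2t_i/\alpha-a_i)/U^*$ form a probability vector on $[n]$. By (5), $\alpha\phi_i=t_i\ge c_i^*$. The profit is $W-D$.

*Using only the inexpensive participants.* If $D>0$, let $S=\{i:a_i>2c_i^*\}$ and $\alpha=2c^*(S)/a(S)<1$. Take $q_i=c_i^*/c^*(S)$, or any $\mathbf q$ if $c^*(S)=0$. By (5), $\alpha\phi_i\ge c_i^*$. The profit is $a(S)-2c^*(S)=2D$.

Thus $\Pi\ge\max\{W-D,2D\}\ge2W/3$.

**Part 3.** Take $\mathcal E=\{0,1\}$, additive utilities $2$ and $M+1$, and costs $0$ and $M$. Then $W=3$. An equilibrium with at most one participant earns at most $2$. If both users participate, then

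$$\phi_2(v)\le\tfrac12u(\{2\})+\tfrac12u(\{1,2\})=M+2.$$

Hence $\alpha\ge M/(M+2)$, and the profit is at most $2(M+3)/(M+2)$. This tends to $2$ as $M\to\infty$. ∎

### B.5 Proof of Theorem 5

Let $H$ be the set of $\ell$ users outside the given group. For $i\notin H$, $P_j$ is the law of $|S\cap H|$ when $S$ is a uniform $j$-subset of $[n]\setminus\{i\}$. Write $o_k=\sum_a\min\{P_{k-1}(a),P_{k'-1}(a)\}$.

We need two properties of these laws. First, $P_j(a)$ is unimodal in $j$: its support is an interval, on which it is a product of positive affine functions of $j$ and hence log-concave. Second, for $j<j'$, the likelihood ratio $P_{j'}(a)/P_j(a)$ is non-decreasing in $a$, since this holds for each of the two binomial factors.

**Part 1, lower bound.** Let $v$ be monotone, with $u^{-m}\le v\le u$ and $v([n])=1$. For $f(k-1)<y\le f(k)$, the game $g=\mathbf 1\{v\ge y\}$ is monotone. It equals $0$ on sets of size at most $k-1$ and $1$ on sets of size at least $k'$.

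Let $G(a,j)$ be the average of $g$ over the $j$-sets with $a$ members in $H$. Averaging (1) over $i\notin H$ gives

$$\frac1{n-\ell}\sum_{i\notin H}\phi_i(g)=\frac1n\sum_{a,j:\,P_j(a)>0}P_j(a)\big(G(a,j+1)-G(a,j)\big).$$

All the increments are non-negative. Fix $a$ with $\min\{P_{k-1}(a),P_{k'-1}(a)\}>0$. For $k-1\le j\le k'-1$, unimodality shows that $P_j(a)$ is at least this minimum, and the increments over this range sum to $1$. The average value is therefore at least $o_k/n$. Integrating over $y\in(0,1]$ gives the bound $\omega_\ell/n$ for $v$.

**Part 1, construction.** Let $g_k(S)=1$ if $|S|\ge k'$, or if $|S|\ge k$ and $|S\cap H|\ge\theta_k$. Let $g_k(S)=0$ otherwise. For $i\notin H$,

$$n\phi_i(g_k)=\sum_{a\ge\theta_k}P_{k-1}(a)+\sum_{a<\theta_k}P_{k'-1}(a).$$

By the monotone likelihood ratio, some threshold $\theta_k$ makes this equal to $o_k$. The game $v=\sum_k(f(k)-f(k-1))g_k$ is monotone, lies between $u^{-m}$ and $u$, and has $v([n])=1$. It gives $\omega_\ell/n$ to each user outside $H$ and equal shares to the users in $H$.

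**Part 2.** The $m$-attainable splits form a convex set containing the equal split. Consider the split proportional to $\kappa$ on $H$ and to $1$ elsewhere. Its smaller share is $1/(n+\ell(\kappa-1))$. By Part 1 and convexity, it is $m$-attainable exactly when this share is at least $\omega_\ell/n$, that is, when

$$\kappa\le\kappa_\ell:=1+\frac n\ell\Big(\frac1{\omega_\ell}-1\Big).$$

Every split of ratio at most $\kappa$ is proportional to a point of the cube $[1,\kappa]^n$. It is therefore a convex combination of these two-valued splits and the equal split.

**Part 3.** Put $p=\ell/n$ and $\chi(t)=t/(p+(1-p)t)$. This function is strictly increasing and concave on $[0,1]$, and $\omega_\ell=\chi(1/\kappa_\ell)$.

*Case 1: $k+m\le n$.* The means of $P_{k-1}$ and $P_{k'-1}$ differ by $\Delta=m\ell/(n-1)$, and each variance is at most $\ell/4$. Couple the two laws so that they agree with probability $o_k$. Cauchy–Schwarz, applied to their difference, gives $\Delta^2\le(1-o_k)(\Delta^2+\ell)$ (compare Nishiyama, 2022). Hence

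$$o_k\le\frac1{1+pm^2/n}=\chi\Big(\frac n{n+m^2}\Big).$$

*Case 2: $k+m>n$.* Now $P_{k'-1}$ is the point mass at $\ell$, so

$$o_k=P_{k-1}(\ell)\le(k/n)^\ell\le e^{-p(n-k)}\le\frac1{1+p(n-k)}=\chi\Big(\frac1{n-k+1}\Big).$$

Let $J$ equal $n-k+1$ with probability $f(k)-f(k-1)$. Jensen's inequality and the two cases give $1/\kappa_\ell\le n/(n+m^2)+\mathbb E[1/J]$. Stability gives $\Pr(J\le y)\le\delta y$ for all $y\ge0$, and therefore

$$\mathbb E[1/J]\le\int_0^1\min(1,\delta/t)\,dt=\delta\ln(e/\delta).\qquad∎$$

### B.6 Proof of Theorem 6

Normalize $u([n])=1$. Put $\xi=1/(12\kappa n^2)$, $m_0=\lceil2\sqrt{\kappa n}\rceil$ and $m_1=\lceil\sqrt{2n\ln(1/\xi)}\rceil$, so that $m=m_0+m_1$. Let $S_k$ consist of the first $k$ users in a uniformly random order, and define

$$f(k)=\max\{y:\Pr(u(S_k)\ge y)\ge1-\xi\}.$$

Then $f$ is non-decreasing, with $f(0)=0$ and $f(n)=1$. Since $f(k)\ge\min_{|S|=k}u(S)$, the game $f(|S|)$ is $\delta$-stable.

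**Step 1: concentration.** We claim that, for each $j$,

$$\Pr\big(u^{-m_1}(S_j)>f(j)\big)\le\xi.\tag{6}$$

Let $\mathcal B$ be the family of $j$-sets $T$ with $u(T)\le f(j)$. By maximality of $f(j)$, we have $\Pr(S_j\in\mathcal B)>\xi$. Put $d=\min_{T\in\mathcal B}|S_j\setminus T|$.

Following Maurey (1979), reveal the order one user at a time. Two choices of the next user can be coupled by a transposition, which changes $d$ by at most $1$. Each martingale difference thus lies in an interval of length $1$. The Azuma–Hoeffding inequality bounds both $\Pr(d-\mathbb Ed\ge t)$ and $\Pr(\mathbb Ed-d\ge t)$ by $e^{-2t^2/n}$.

Since $\Pr(d=0)>\xi$, it follows that $\mathbb Ed\le\sqrt{(n/2)\ln(1/\xi)}$, and then that $\Pr(d>m_1)\le\xi$. When $d\le m_1$, a minimizing $T$ gives $u^{-m_1}(S_j)\le u(S_j\cap T)\le f(j)$. This proves (6).

**Step 2: approximation.** Let $\mathbf s'$ be any split of ratio at most $2\kappa$. Apply Theorem 5 to $f$ with waste $m_0$. It gives $1/\kappa^*\le1/(2\kappa)$, so there is a monotone $g$ with $\phi(g)=\mathbf s'$ and

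$$f([\,|S|-m_0]_+)\le g(S)\le f(|S|).$$

Put $v=\max\{u^{-m},\min\{u,g\}\}$. It is monotone, lies between $u^{-m}$ and $u$, and has $v([n])=1$.

By the definition of $f$, we have $\Pr(g(S_k)>u(S_k))\le\xi$. With $j=[k-m_0]_+$, we have $u^{-m}(S_k)\le u^{-m_1}(S_j)$ and $g(S_k)\ge f(j)$. So (6) gives $\Pr(g(S_k)<u^{-m}(S_k))\le\xi$. Hence $v$ and $g$ agree on all the sets $S_k$ with probability at least $1-2n\xi$.

The Shapley value is the expected vector of marginal contributions along the order. For both games this is a probability vector, so

$$\|\phi(v)-\mathbf s'\|_2\le\|\phi(v)-\mathbf s'\|_1\le4n\xi=\frac1{3\kappa n}.$$

**Step 3: exactness.** The set $\mathcal K$ of $m$-attainable splits is non-empty, compact and convex. Suppose that a split $\mathbf s$ of ratio at most $\kappa$ lies outside it. Let $\mathbf y$ be the nearest point of $\mathcal K$, and put

$$\mathbf s'=\mathbf s+\frac1{3\kappa n}\cdot\frac{\mathbf s-\mathbf y}{\|\mathbf s-\mathbf y\|_2}.$$

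The coordinates of $\mathbf s'$ sum to $1$. Since $s_i\ge1/(\kappa n)$, we have $|s_i'-s_i|\le s_i/3$, so $\mathbf s'$ is a split of ratio at most $2\kappa$. By convexity, its distance from $\mathcal K$ is $\|\mathbf s-\mathbf y\|_2+1/(3\kappa n)$. This contradicts Step 2. ∎

### B.7 Proof of Corollary 7 and Proposition 8

For the corollary, $r(\mathbf 0)\le1$ and $U(\boldsymbol\epsilon^*)\ge W_0$ give $r(\boldsymbol\epsilon^*)\le(1-W_0)r(\mathbf 0)$. Thus $\ln R\ge W_0$, and $R$ is finite by (4). For small $\epsilon$, $u$ is $(\epsilon/W_0)$-stable and Theorem 6 applies to the split proportional to the costs $c_i^*$.

With $\alpha=c^*([n])/U(\boldsymbol\epsilon^*)$, Appendix B.1 gives a design that earns $W$ and satisfies $V\ge U^{-(m+1)}$ everywhere. By (4), its risk at any profile is at most $e^{(m+1)\epsilon}$ times the optimum. Finally, $n\gamma\epsilon\le c^*([n])\le1$, so $(m+1)\epsilon=O(\sqrt{\epsilon\ln(1/\epsilon)})$. ∎

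For the proposition, put $g=u-v$. Let $B_t$ contain each participant independently with probability $t$. The variables $\zeta_i=(\mathbf 1\{i\in B_t\}-t)/\sqrt{t(1-t)}$ are orthonormal and have mean zero. Owen's formula gives

$$\phi_i(g)=\int_0^1\mathbb E\big[g(B_t\cup\{i\})-g(B_t\setminus\{i\})\big]\,dt=\int_0^1\frac{\mathbb E[g(B_t)\zeta_i]}{\sqrt{t(1-t)}}\,dt.$$

By Bessel's inequality, $\sum_i(\mathbb E[g(B_t)\zeta_i])^2\le\operatorname{Var}g(B_t)\le\eta^2/4$. The triangle inequality now yields

$$\|\phi(g)\|_2\le\frac\eta2\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac{\pi\eta}2.\qquad∎$$
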